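\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite,enumerate}

\newcommand{\algname}{\textsc{DT-GO}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\overline{\mathbb{E}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert#1\rvert\!\rvert\!\rvert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newenvironment{myassumption}[1]
  {\renewcommand\theassumption{#1}\begin{assumption}}
  {\end{assumption}}

\begin{document}

\title{A Short Convergence Proof for Decentralized Optimization in Time-Varying Networks with Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study \algname, the gossip-based stochastic gradient method of Ortega and Jafarkhani for directed, time-varying networks with delays.
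Its known analysis couples a descent recursion with a multi-round recursion for the consensus error.
We give a short, self-contained proof of the convex and non-convex rates that has no consensus recursion.
One lemma bounds the consensus error of the entire run, using the triangle inequality and the Pythagorean theorem.
Each rate then follows from one telescoping sum, with an explicit step-size.
The original statements are false as printed: they omit a convexity hypothesis, one factor, and some network-independent terms.
We prove the corrected statements and show by quadratic examples that none of the corrections can be dropped.
\end{abstract}

\begin{IEEEkeywords}
Decentralized optimization, stochastic gradient descent, directed graphs, delays, convergence analysis.
\end{IEEEkeywords}

\section{Introduction}
Sensors that estimate a common quantity and devices that train a common model face the same task.
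Each of $N$ nodes can sample gradients of its own cost $f_n(x)\coloneqq\E_{\xi_n}F_n(x,\xi_n)$, and together they seek a minimizer $x\in\R^d$ of
\begin{equation}
 f(x)\coloneqq\frac1N\sum_{n=1}^N f_n(x).
\end{equation}
Ortega and Jafarkhani~\cite{oj} introduced Delay Tolerant Gossiped Optimization (\algname) for networks with directed, delayed and changing links, in which nodes do not know their out-degrees.
Their main result~\cite[Theorems IV.1 and IV.2]{oj} bounds its iteration complexity for convex and non-convex costs, with a leading term that does not depend on the network.
This paper gives a simpler proof.

\subsection{Previous work}
The proof in~\cite{oj} adapts the analysis of decentralized Stochastic Gradient Descent (SGD) by Koloskova et al.~\cite{kol}.
It uses two descent lemmas, two consensus lemmas and a step-size lemma, all of which are completed by reference to~\cite{kol}.
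The consensus lemmas are the laborious part.
They separate the noise one round at a time, with a different parameter in Young's inequality for each round.
The outcome is a recursion with memory, which must then be summed and combined with the descent recursion.

Recent work on gradient tracking treats changing networks through Lyapunov functions.
Alghunaim~\cite{alg} avoids windows by constructing a time-varying norm, which leads to coupled one-step recursions.
Song, Huang and Pu~\cite{song} handle random weights with a Lyapunov function over windows.
Table~\ref{tab:comp} compares these approaches.
In narrower settings, Takezawa et al.~\cite{tak} sharpen the noise term for a fixed symmetric matrix, and Larsson and Michelusi~\cite{lm} give a simple contraction argument for strongly convex costs on undirected graphs.

\begin{table*}[t]
\centering
\caption{Analyses of networks that mix only over windows of several rounds.}
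\label{tab:comp}
\begin{tabular}{|c|l|l|l|l|}
\hline
\textbf{Work}&\textbf{Algorithm}&\textbf{Weights}&\textbf{Costs}&\textbf{Control of the consensus error}\\ \hline
\cite{kol}&Decentralized SGD&Random, symmetric&Convex, non-convex&Recursion with memory\\ \hline
\cite{oj}&\algname&Random, directed, delayed&Convex, non-convex&Recursion with memory, via \cite{kol}\\ \hline
\cite{alg}&Gradient tracking&Deterministic, doubly stochastic&Convex&Recursion in a time-varying norm\\ \hline
\cite{song}&Gradient tracking&Random, doubly stochastic&Non-convex&Lyapunov function over windows\\ \hline
This work&\algname&Random, directed, delayed&Convex, non-convex&One norm inequality\\ \hline
\end{tabular}
\end{table*}

Our ingredients have precedents.
Unrolling the gossip iteration and the non-convex descent inequality are standard~\cite{lian,wj}.
Norms of whole trajectories underlie the small-gain analysis of Nedi\'c, Olshevsky and Shi~\cite{nos}.
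The triangle-inequality half of our lemma is Young's convolution inequality, which Liang et al.~\cite{liang1,liang2} use for fixed directed networks as the ``rolling sum lemma.''
In the convex case, we keep a co-coercivity term and use it to cancel the drift of the iterates, as Mishchenko, Khaled and Richt\'arik~\cite{rr} do for random reshuffling.
What we add is a combination of these ideas that covers random directed networks and state-dependent noise with no consensus recursion.

\subsection{Contributions}
\begin{itemize}
\item We prove a single consensus lemma for both cases. It involves no smoothness constant and no restriction on the step-size.
\item We derive each rate from this lemma and one telescoping sum. The only optimization facts we quote are the textbook inequalities in~\eqref{eq:basic}.
\item We identify where the statements printed in~\cite{oj} fail, and justify each correction by a lower bound that holds for every constant step-size.
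\end{itemize}

\subsection{Organization}
Section~\ref{sec:alg} recalls the algorithm, and Section~\ref{sec:tv} states the assumptions and theorems.
Section~\ref{sec:ex} contains the examples, which the proofs do not use, and Section~\ref{sec:conc} concludes.
The complete proofs are in Appendices~\ref{ap:lemma}--\ref{ap:nc}.

\subsection{Notation}
As in~\cite{oj}, $x_n^{[k]}$ is the state of Node $n$ at Round $k$, and it is the $n$-th row of $X^{[k]}$.
Likewise, $G,Y,Z$ have rows $g_n,y_n,z_n$.
We write $\bar g\coloneqq\frac1N\sum_{n=1}^N g_n$, and similarly $\bar y$ and $\bar z$.
The Euclidean, spectral and Frobenius norms are $\norm{\cdot}$, $\norm{\cdot}_2$ and $\norm{\cdot}_F$.
Given a horizon $K\ge1$, for random sequences of scalars $\phi$ and of matrices $A$ we set
\[
 \Av\,\phi\coloneqq\frac1K\sum_{k=0}^{K-1}\E\,\phi^{[k]},
 \qquad \tn{A}^2\coloneqq\frac1N\Av\norm{A}_F^2 .
\]
The norm $\tn{\cdot}$ comes from an inner product.
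Constants hidden by $\mathcal O$ and $\Omega$ are absolute.

\section{The algorithm}\label{sec:alg}
\subsection{Problem setup}
A link with a delay of $\ell$ rounds is represented by a path through $\ell$ virtual nodes, which relay messages and compute nothing~\cite{no,oj}.
There are thus $\mathcal N\ge N$ nodes, of which the first $N$ compute.
Communication at Round $k$ is described by a real, possibly random, $\mathcal N\times\mathcal N$ matrix $W^{[k]}$.
The gradient matrix $G^{[k]}$ has rows $g_n^{[k]}\coloneqq\nabla F_n(x_n^{[k]},\xi_n^{[k]})$ for $n\le N$, and its virtual rows are zero.

We use the conventions implicit in the proof of~\cite{oj}.
All nodes start at a common point $x^{[0]}$.
The stochastic gradients are unbiased.
The samples $\xi_n^{[k]}$ are independent of each other and of the sequence of weight matrices.

\subsection{Iterations}
Gossip on a directed graph converges to a weighted average, with weights $\pi_n$ that \algname\ learns in a warm-up period.
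Following~\cite{oj}, we take these weights as known.
The algorithm is then
\begin{equation}\label{eq:iter}
 X^{[k+1]}=W^{[k]}\bigl(X^{[k]}-\eta DG^{[k]}\bigr),
\end{equation}
where $\eta>0$ is the step-size and $D$ is diagonal, with $D_{nn}=1/(N\pi_n)$ for $n\le N$ and $D_{nn}=1$ otherwise.
Progress is measured at $\tilde x^{[k]}\coloneqq\sum_{n=1}^{\mathcal N}\pi_nx_n^{[k]}$.

\section{Time-varying analysis}\label{sec:tv}
For $k>j$, let $\Phi_{k,j}\coloneqq W^{[k-1]}\cdots W^{[j]}$.
Let $J$ be the $\mathcal N\times\mathcal N$ matrix whose entries are all $1/N$, and let $\E_j$ denote expectation given $W^{[0]},\dots,W^{[j-1]}$.

\begin{myassumption}{1}\label{a:gossip}
There are a deterministic matrix $W^\infty$, an integer $\tau\ge1$ and constants $p\in(0,1]$ and $\beta>0$ such that, for all $j\ge0$:
\begin{enumerate}[(i)]
\item $W^{[j]}W^\infty=W^\infty W^{[j]}=W^\infty$.
\item Each row of $W^\infty$ is the probability vector $(\pi_1,\dots,\pi_{\mathcal N})$, and $\pi_n>0$ for $n\le N$.
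\item $\E_j\norm{\Phi_{j+\tau,j}-W^\infty}_2^2\le1-p$.
\item $\E_j\norm{\Phi_{j+r,j}D-J}_2^2\le\beta^2$ for $1\le r\le\tau$.
\end{enumerate}
\end{myassumption}

This is~\cite[Assumption 1]{oj} in the form in which it is used there.
Its printed index ranges skip the first windows, but the proof of~\cite[Lemma A.3]{oj} applies the bounds to every window, and to states that depend on the past.
For deterministic matrices, or matrices drawn independently at each round as in~\cite{kol}, $\E_j$ can be replaced by the plain expectation.
Any fixed matrix whose powers converge to a $W^\infty$ as in (ii) satisfies the assumption for suitable $\tau$, $p$ and $\beta$.

The network affects our bounds only through
\begin{equation}\label{eq:ab}
 a\coloneqq 2\beta\tau/p,\qquad b\coloneqq\beta\sqrt{\tau/p}.
\end{equation}

\subsection{Convex case}
A function is $L$-smooth if its gradient is $L$-Lipschitz, where $L>0$.

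\begin{myassumption}{2a}\label{a:2a}
Each $F_n(\cdot,\xi_n)$ is convex and $L$-smooth.
\end{myassumption}

\begin{myassumption}{3a}\label{a:3a}
The function $f$ attains its minimum $f^\star$ at a point $x^\star$, and the following quantities are finite:
\begin{align*}
 \bar\zeta^2&\coloneqq\textstyle\frac1N\sum_{n=1}^N\norm{\nabla f_n(x^\star)}^2,\\
 \bar\sigma^2&\coloneqq\textstyle\frac1N\sum_{n=1}^N\E\norm{\nabla F_n(x^\star,\xi_n)-\nabla f_n(x^\star)}^2 .
\end{align*}
\end{myassumption}

\begin{theorem}\label{thm:c}
Suppose that Assumptions~\ref{a:gossip}, \ref{a:2a} and~\ref{a:3a} hold.
Let $\epsilon>0$, $R_0\coloneqq\norm{x^{[0]}-x^\star}$ and
\begin{equation}\label{eq:etac}
 \frac1\eta=2L(1+a)+\frac{4\bar\sigma^2}{N\epsilon}
 +2(a\bar\zeta+b\bar\sigma)\sqrt{\frac L\epsilon}.
\end{equation}
Then $\frac1K\sum_{k=0}^{K-1}\E f(\tilde x^{[k]})-f^\star\le\epsilon$ whenever $K\ge R_0^2/(\eta\epsilon)$.
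This threshold is
\[
 \mathcal O\biggl(\frac{\bar\sigma^2}{N\epsilon^2}
 +\frac{\beta\sqrt L(\bar\zeta\tau+\bar\sigma\sqrt{p\tau})}{p\epsilon^{3/2}}
 +\frac{\beta L\tau}{p\epsilon}+\frac L\epsilon\biggr)R_0^2 .
\]
\end{theorem}

Appendix~\ref{ap:c} contains the proof.
When $\beta\tau\ge p$, and in particular when $\beta\ge1$, this is exactly the rate of~\cite[Theorem IV.1]{oj}.
For smaller $\beta$, the term $L/\epsilon$ is needed (Example~\ref{ex:beta}).
The formal hypotheses in~\cite{oj} ask only that $f$ be convex, but the rate is then false (Example~\ref{ex:convex}).

\subsection{Non-convex case}
\begin{myassumption}{2b}\label{a:2b}
Each $f_n$ is $L$-smooth.
\end{myassumption}

\begin{myassumption}{3b}\label{a:3b}
There are $\hat\zeta,P,\hat\sigma,M\ge0$ such that, for all $x,x_1,\dots,x_N\in\R^d$,
\begin{equation}\label{eq:het}
 \textstyle\frac1N\sum_{n=1}^N\norm{\nabla f_n(x)}^2\le\hat\zeta^2+P\norm{\nabla f(x)}^2
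\end{equation}
and
\begin{multline}\label{eq:noise}
 \textstyle\frac1N\sum_{n=1}^N\E\norm{\nabla F_n(x_n,\xi_n)-\nabla f_n(x_n)}^2\\
 \textstyle\le\hat\sigma^2+\frac MN\sum_{n=1}^N\norm{\nabla f_n(x_n)}^2 .
\end{multline}
\end{myassumption}

\begin{theorem}\label{thm:nc}
Suppose that Assumptions~\ref{a:gossip}, \ref{a:2b} and~\ref{a:3b} hold and that $F_0\coloneqq f(x^{[0]})-\inf f$ is finite.
For $\epsilon>0$, let $\zeta_\epsilon^2\coloneqq\hat\zeta^2+(P+1)\epsilon$, $\sigma_\epsilon^2\coloneqq\hat\sigma^2+M\zeta_\epsilon^2$ and
\begin{equation}\label{eq:etanc}
 \frac1{\eta L}=1+\frac{8\sigma_\epsilon^2}{N\epsilon}
 +\frac{4(a\zeta_\epsilon+b\sigma_\epsilon)}{\sqrt\epsilon}.
\end{equation}
Then $\frac1K\sum_{k=0}^{K-1}\E\norm{\nabla f(\tilde x^{[k]})}^2\le\epsilon$ whenever $K\ge4F_0/(\eta\epsilon)$.
This threshold is
\begin{align}
 \mathcal O\biggl(&\frac{\hat\sigma^2}{N\epsilon^2}
 +\frac{\beta(\hat\zeta\tau\sqrt{M+1}+\hat\sigma\sqrt{p\tau})}{p\epsilon^{3/2}}\nonumber\\
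 &+\frac{\beta\tau\sqrt{(P+1)(M+1)}}{p\epsilon}\nonumber\\
 &+\frac1\epsilon+\frac{M\hat\zeta^2}{N\epsilon^2}+\frac{M(P+1)}{N\epsilon}\biggr)LF_0 .\label{eq:ratenc}
\end{align}
\end{theorem}

Appendix~\ref{ap:nc} contains the proof.
The first two lines of~\eqref{eq:ratenc} are the rate of~\cite[Theorem IV.2]{oj}, except that the factor $\tau$ next to $\hat\zeta$ is missing there.
That factor is present in~\cite[Theorem 2]{kol}, and it is needed (Example~\ref{ex:tau}).
The third line does not involve the network, and each of its terms is needed even with exact averaging (Examples~\ref{ex:beta}, \ref{ex:Mz} and~\ref{ex:MP}).
It is absorbed by the first two lines if, for instance, $M=0$ and $\beta\tau\ge p$.

\section{Necessity of the corrections}\label{sec:ex}
In each example, $\eta>0$ is arbitrary and $K$ is any horizon at which the time-averaged error is at most $\epsilon$.
The samples are uniform random signs, and there are no virtual nodes.
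Unless stated otherwise, $W^{[k]}=J$ and $\beta=\tau=p=1$.

\subsection{Convex costs}
\begin{example}[Small $\beta$]\label{ex:beta}
Let $N=1$, $F_1=x^2/2$ and $x^{[0]}=1$.
Every $\beta>0$ is admissible, and both rates printed in~\cite{oj} vanish as $\beta\to0$.
However, Round $0$ alone forces $K\ge1/(2\epsilon)$ for either error measure.
\end{example}

\begin{example}[Non-convex samples]\label{ex:convex}
Let $N=1$, $x^{[0]}=1$ and $F_1=(\mu+\xi)x^2/2$, with $\mu=4\epsilon<1$.
Then $f$ is convex, $L=2$ and $\bar\sigma=\bar\zeta=0$, so the printed rate is $\mathcal O(1/\epsilon)$.
Each round multiplies $\E x^2$ by $(1-\eta\mu)^2+\eta^2\ge1-\mu^2$.
Hence $\E f(x^{[k]})\ge2\epsilon(1-k\mu^2)$, which forces $K\ge\mu^{-2}=1/(16\epsilon^2)$.
\end{example}

\subsection{The non-convex rate}
For $\alpha>0$ and an integer $\ell\ge1$,
\begin{equation}\label{eq:geo}
 \sum_{i<\ell}(1-\alpha)^{2i}\ge\frac12\min\Bigl\{\ell,\frac1{4\alpha}\Bigr\},
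\end{equation}
because each term with $0\le i\le1/(4\alpha)$ is at least $1/2$.

In the next two examples, we append two coordinates $(v,w)$, started at $(\epsilon^{-1/2},1)$ with $\epsilon<1$, and add $\epsilon v^2+w^2$ to every cost.
These coordinates follow gradient descent, and both examples have $L=F_0=2$.
The $w$-coordinate forces $\eta<1$.
By~\eqref{eq:geo}, the $v$-coordinate gives $K\epsilon\ge2\epsilon\min\{K,1/(8\eta\epsilon)\}$, so
\begin{equation}\label{eq:slow}
 K\ge1/(4\eta\epsilon).
\end{equation}
In particular, for fixed $\tau$ and small $\epsilon$, at least half of the rounds satisfy $k\ge\tau+1/\eta$.

\begin{example}[The factor $\tau$]\label{ex:tau}
Let $N=2$, with noiseless costs $s^2+s$ and $-s$, started at $s=0$.
We may take $\hat\zeta^2=2$, $P=3$ and $M=\hat\sigma=0$.
For $\tau\ge2$, let $\lambda=1-1/\tau$ and $W^{[k]}=J+\lambda(I-J)$, so that $\beta=1$ and $p=1/2$ are admissible.
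The quantities $m=(s_1+s_2)/2$ and $h=(s_2-s_1)/2$ evolve by
\[
 m^+=(1-\eta)m+\eta h,\quad h^+=\lambda\bigl((1-\eta)h+\eta m+\eta\bigr),
\]
so both stay non-negative.
Dropping $\eta m$ and summing a geometric series gives $h^{[k]}\ge\gamma\coloneqq\eta\tau/(4+4\eta\tau)$ for $k\ge\tau$.
Hence $m^{[k]}\ge\gamma/2$ for $k\ge\tau+1/\eta$.
For small $\epsilon$ we obtain $\gamma^2/8\le\epsilon$, so $\eta\tau=\mathcal O(\sqrt\epsilon)$.
By~\eqref{eq:slow}, $K=\Omega(\tau\epsilon^{-3/2})$, whereas the printed rate is $\mathcal O(\epsilon^{-3/2}+\tau/\epsilon)$.
\end{example}

\begin{example}[The term $M\hat\zeta^2$]\label{ex:Mz}
Let $N$ be even, $M>0$ and $F_n=s^2/2+\sqrt M\xi_ns+(-1)^nt$, started at $s=t=0$.
Since $\norm{\nabla f_n}\ge1$ everywhere, we may take $\hat\sigma=0$ and $\hat\zeta=P=1$.
For $k\ge1/\eta$, \eqref{eq:geo} gives
\[
 \E(s^{[k]})^2=\frac{\eta^2M}N\sum_{i<k}(1-\eta)^{2i}\ge\frac{\eta M}{8N}.
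\]
For small $\epsilon$, this forces $\eta\le16N\epsilon/M$.
By~\eqref{eq:slow}, $K\ge M/(64N\epsilon^2)$, whereas the printed rate is $\mathcal O(\sqrt{M+1}\,\epsilon^{-3/2})$.
\end{example}

\begin{example}[The term $M(P+1)$]\label{ex:MP}
Let $N$ be even, $0<\mu\le1/2$, $\epsilon\le\mu^2/8$ and
\[
 F_n=\tfrac12\bigl(s^2+(\mu+(-1)^n)t^2+\sqrt M\xi_nst\bigr),
\]
started at $(s,t)=(0,1)$.
We may take $\hat\sigma=\hat\zeta=0$, $P=1+\mu^{-2}$, $L=2$ and $F_0=\mu/2$.
The second moments $S_k$ and $T_k$ of the two coordinates satisfy
\[
 T_k\ge(1-\eta\mu)^{2k},\quad S_{k+1}=(1-\eta)^2S_k+\frac{\eta^2M}{4N}T_k .
\]
Since $K\epsilon\ge\mu^2\sum_{k<K}T_k$, we have $K\ge8$ and, by~\eqref{eq:geo}, $K\ge1/(\eta\mu)$.
Applying~\eqref{eq:geo} twice more,
\begin{align*}
 K\epsilon\ge\sum_{k<K}S_k
 &\ge\frac{\eta^2M}{4N}\sum_{i,j<\lfloor K/2\rfloor}(1-\eta)^{2i}(1-\eta\mu)^{2j}\\
 &\ge\frac M{256N\mu}=\Omega\Bigl(\frac{M(P+1)}NLF_0\Bigr).
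\end{align*}
The printed rate grows only as $\sqrt M$.
\end{example}

\section{Conclusions}\label{sec:conc}
The guarantees for \algname\ concern averages over time, so it suffices to bound the consensus error on average.
In that norm, the network is a linear filter with gain at most $a$ on gradients and at most $b$ on centered noise.
Directed links, delays and changing topology enter only through these two numbers, and the rest of the proof is a short SGD calculation.

\appendices
\section{Lemma and remarks}\label{ap:lemma}
For a convex $L$-smooth function $\varphi$ and all $x,y\in\R^d$,
\begin{align}
 &\tfrac1{2L}\norm{\nabla\varphi(y)-\nabla\varphi(x)}^2\nonumber\\
 &\quad\le\varphi(y)-\varphi(x)-\ip{\nabla\varphi(x)}{y-x}
 \le\tfrac L2\norm{y-x}^2,\label{eq:basic}
\end{align}
and the second inequality holds without convexity~\cite[Theorem 2.1.5 and Lemma 1.2.3]{nes}.

Under the hypotheses of either theorem, all iterates and gradients are square-integrable.
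This follows by induction, since the second moment of a stochastic gradient grows at most quadratically in the state, and Item (iv) of Assumption~\ref{a:gossip} bounds $\E_k\norm{W^{[k]}}_2^2$.

Define the consensus error of the run as $\delta\coloneqq\tn{X-W^\infty X}$.
Every row of $W^\infty X^{[k]}$ equals $\tilde x^{[k]}$, so
\[
 \textstyle\frac1N\sum_{n=1}^N\Av\norm{x_n-\tilde x}^2\le\delta^2 .
\]

\begin{lemma}\label{lem}
Suppose that Assumption~\ref{a:gossip} holds.
Split $G=Y+Z$ into square-integrable sequences with zero virtual rows, where $z_n^{[k]}=\psi_n(x_n^{[k]},\xi_n^{[k]})$ and $\E\psi_n(x,\xi_n)=0$ for every $x$.
Then
\begin{gather}
 \tilde x^{[k+1]}=\tilde x^{[k]}-\eta\bar g^{[k]},\qquad
 \Av\norm{\bar z}^2=\tn Z^2/N,\label{eq:mean}\\
 \delta\le\eta\bigl(a\tn Y+b\tn Z\bigr).\label{eq:cons}
\end{gather}
\end{lemma}

\begin{IEEEproof}
Since $X^{[0]}=W^\infty X^{[0]}$, every $W^{[k]}$ fixes $X^{[0]}$, and~\eqref{eq:iter} unrolls to
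\[
 \textstyle X^{[k]}=X^{[0]}-\eta\sum_{j<k}\Phi_{k,j}DG^{[j]}.
\]
On matrices with zero virtual rows, $W^\infty D$ acts as $J$.
Therefore $W^\infty X^{[k]}=X^{[0]}-\eta\sum_{j<k}JG^{[j]}$, which gives the first identity in~\eqref{eq:mean}.
The second holds because the rows of $Z^{[k]}$ are independent and centered given $X^{[k]}$.
Subtracting the two expansions, with $H_{k,j}\coloneqq\Phi_{k,j}D-J$, we get
\begin{equation}\label{eq:filter}
 X^{[k]}-W^\infty X^{[k]}=-\eta\sum_{m=1}^kH_{k,k-m}G^{[k-m]}.
\end{equation}

For $A\in\{Y,Z\}$, let $\mathcal H_mA$ be the sequence whose $k$-th term is $H_{k,k-m}A^{[k-m]}$ for $k\ge m$, and zero otherwise.
If $k-j>\tau$, Item (i) and $(W^\infty)^2=W^\infty$ give
\[
 H_{k,j}A^{[j]}=(\Phi_{k,k-\tau}-W^\infty)\,H_{k-\tau,j}A^{[j]}.
\]
Write $m=q\tau+r$ with $1\le r\le\tau$.
Remove $q$ such factors using Item (iii), and then use Item (iv).
At each step we condition on all samples and on the weight matrices preceding the factor, which determine everything to its right.
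This yields
\[
 \tn{\mathcal H_mA}\le c_m\tn A,\qquad c_m\coloneqq\beta(1-p)^{q/2},
\]
with $0^0=1$.
Each value of $q$ occurs for $\tau$ values of $m$, so
\[
 \sum_{m\ge1}c_m=\frac{\beta\tau}{1-\sqrt{1-p}}\le a,\qquad
 \sum_{m\ge1}c_m^2=b^2 .
\]

The triangle inequality gives $\tn{\sum_m\mathcal H_mY}\le a\tn Y$.
The sequences $\mathcal H_mZ$ are pairwise orthogonal.
Indeed, given all weight matrices and the samples before Round $j$, the matrix $H_{k,j}Z^{[j]}$ has mean zero, while $H_{k,i}Z^{[i]}$ is determined for $i<j$.
The Pythagorean theorem gives $\tn{\sum_m\mathcal H_mZ}\le b\tn Z$.
Inserting both bounds in~\eqref{eq:filter} proves~\eqref{eq:cons}.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:c}}\label{ap:c}
We omit the round index where possible.
Let $g_n^\star\coloneqq\nabla F_n(x^\star,\xi_n)$, with the same sample as $g_n$, and set
\[
 \textstyle\mathcal E\coloneqq\Av f(\tilde x)-f^\star,\qquad
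 u^2\coloneqq\frac1N\sum_{n=1}^N\Av\norm{g_n-g_n^\star}^2 .
\]
Apply~\eqref{eq:basic} to $F_n(\cdot,\xi_n)$ at $x=x_n$, with $y=x^\star$ in the lower bound and $y=\tilde x$ in the upper bound.
Subtracting gives
\begin{multline*}
 F_n(\tilde x,\xi_n)-F_n(x^\star,\xi_n)+\tfrac1{2L}\norm{g_n-g_n^\star}^2\\
 \le\ip{g_n}{\tilde x-x^\star}+\tfrac L2\norm{x_n-\tilde x}^2 .
\end{multline*}
By~\eqref{eq:mean}, the inner products telescope:
\begin{multline*}
 2\eta\ip{\bar g^{[k]}}{\tilde x^{[k]}-x^\star}
 =\norm{\tilde x^{[k]}-x^\star}^2\\
 -\norm{\tilde x^{[k+1]}-x^\star}^2+\eta^2\norm{\bar g^{[k]}}^2 .
\end{multline*}
Average over $n\le N$ and $k<K$, and take expectations.
Since $\xi_n^{[k]}$ is independent of $\tilde x^{[k]}$,
\begin{equation}\label{eq:descc}
 \mathcal E+\frac{u^2}{2L}\le\frac{R_0^2}{2\eta K}
 +\frac\eta2\Av\norm{\bar g}^2+\frac L2\delta^2 .
\end{equation}

Use Lemma~\ref{lem} with $z_n=g_n^\star-\nabla f_n(x^\star)$ and $y_n=g_n-g_n^\star+\nabla f_n(x^\star)$.
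Then $\tn Z=\bar\sigma$ and $\tn Y\le u+\bar\zeta$.
Also $\Av\norm{\bar y}^2\le u^2$, because $\nabla f(x^\star)=0$.
Hence
\begin{align*}
 \tfrac12\Av\norm{\bar g}^2&\le u^2+\bar\sigma^2/N,\\
 \tfrac12\delta^2&\le\eta^2a^2u^2+\eta^2(a\bar\zeta+b\bar\sigma)^2 .
\end{align*}
By~\eqref{eq:etac}, $\eta L(1+a)\le1/2$.
The resulting coefficient of $u^2$ on the right of~\eqref{eq:descc} is therefore $\eta+L\eta^2a^2\le\eta(1+a)\le1/(2L)$.
Thus $u^2$ drops out, leaving
\[
 \mathcal E\le\frac{R_0^2}{2\eta K}+\frac{\eta\bar\sigma^2}N
 +L\eta^2(a\bar\zeta+b\bar\sigma)^2
 \le\frac\epsilon2+\frac\epsilon4+\frac\epsilon4 .
\]
Substituting~\eqref{eq:ab} and~\eqref{eq:etac} in $R_0^2/(\eta\epsilon)$ gives the stated order.
\hfill\IEEEQED

\section{Proof of Theorem \ref{thm:nc}}\label{ap:nc}
Use Lemma~\ref{lem} with $y_n=\nabla f_n(x_n)$ and $z_n=g_n-y_n$.
Write $v\coloneqq\nabla f(\tilde x)$ and $\mathcal E\coloneqq\Av\norm v^2$.
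By~\eqref{eq:basic}, \eqref{eq:mean}, the centering of $\bar z$ and $\eta L\le1$,
\begin{align*}
 &\E f(\tilde x^{[k+1]})-\E f(\tilde x^{[k]})\\
 &\quad\le\E\bigl[-\eta\ip v{\bar y}+\tfrac{L\eta^2}2(\norm{\bar y}^2+\norm{\bar z}^2)\bigr]\\
 &\quad\le\tfrac\eta2\E\bigl[\norm{v-\bar y}^2-\norm v^2+\eta L\norm{\bar z}^2\bigr].
\end{align*}
Smoothness gives $\Av\norm{v-\bar y}^2\le L^2\delta^2$.
Telescoping and then adding $L^2\delta^2$ to both sides, we obtain
\begin{equation}\label{eq:descnc}
 V\coloneqq\mathcal E+L^2\delta^2\le\frac{2F_0}{\eta K}+2L^2\delta^2+\frac{\eta L}N\tn Z^2 .
\end{equation}

Let $\theta\coloneqq\max\{1,V/\epsilon\}$, which is finite.
Comparing $y_n$ with $\nabla f_n(\tilde x)$ and using~\eqref{eq:het} and~\eqref{eq:noise},
\begin{align*}
 \tn Y^2&\le2(\hat\zeta^2+P\mathcal E)+2L^2\delta^2\le2\theta\zeta_\epsilon^2,\\
 \tn Z^2&\le\hat\sigma^2+M\tn Y^2\le2\theta\sigma_\epsilon^2 .
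\end{align*}
Insert these bounds and~\eqref{eq:cons} in~\eqref{eq:descnc}.
By the choice of $K$ and~\eqref{eq:etanc},
\begin{align*}
 V&\le\frac\epsilon2+\theta\Bigl(4\eta^2L^2(a\zeta_\epsilon+b\sigma_\epsilon)^2
 +\frac{2\eta L\sigma_\epsilon^2}N\Bigr)\\
 &\le\frac\epsilon2+\theta\Bigl(\frac\epsilon4+\frac\epsilon4\Bigr)
 =\frac{\epsilon+\max\{\epsilon,V\}}2 .
\end{align*}
Hence $\mathcal E\le V\le\epsilon$.

The order~\eqref{eq:ratenc} follows by expanding $4F_0/(\eta\epsilon)$, using $\sigma_\epsilon\le\hat\sigma+\sqrt M\zeta_\epsilon$, $\zeta_\epsilon\le\hat\zeta+\sqrt{(P+1)\epsilon}$ and $a+b\sqrt M\le3\beta\tau\sqrt{M+1}/p$.
\hfill\IEEEQED

\end{document}
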